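# TRANSFORMERS AS MINIMAL EFFECTIVE FIELDS: A SHARP HEAD–WIDTH LAW AT EVERY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many attention heads, and of what width, does a symmetric potential require? A recent theorem writes the cubic field of an analytic token-isometry-invariant potential on $C$ features as $C^2$ tied pairs of unrestricted linear-attention heads. Narrow heads enter that theorem only through a compressibility axiom. We determine the optimal count without this axiom. For heads of width $d$, it is

$$(1+o(1))\max\left\{\frac{C^2}{2},\ \frac{C^4}{4d(2C-d)}\right\},$$

uniformly in $d$. This budget represents almost every quartic potential exactly and approximates all others arbitrarily well. For $d\le(1-\sqrt3/2)C$, which includes the bottleneck regime, it represents every quartic potential exactly. The law has a threshold at $d=(1-1/\sqrt2)C$, beyond which wider heads bring no leading-order saving. We also remove the Taylor truncation. Every higher-order term is a sum of cyclically tied attention chains, and we find their optimal number asymptotically at each fixed order and every width.

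## 1 INTRODUCTION

Energy-based accounts of the Transformer (Vaswani et al., 2017) obtain attention by differentiating a chosen scalar function (Ramsauer et al., 2021; Hoover et al., 2023). *Transformers as Effective Fields* (Anonymous, 2026) shows that symmetry can replace this choice. By its main theorem, any analytic potential invariant under token isometries generates a linear feature map and paired linear attention, up to a fifth-order remainder.

That theorem fixes the form of the block but not its size. It uses up to $C^2$ head pairs, whose matrices may have full rank. Heads of width $d\ll C$ are obtained by assuming that the potential already has a low-rank decomposition. The remainder is not classified.

Some bounds on the missing size are elementary. Expanding one matrix of each pair in matrix units and splitting the other gives $C^2\lceil C/d\rceil$ pairs. Counting parameters shows that about $C^3/(8d)$ are necessary. The difficulty is to decide whether tied low-rank heads can use all their parameters. They cannot always do so: at full width, the true count is twice the parameter count. We determine where this loss begins.

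**Contributions.**

(i) We prove the head–width law for quartic potentials, with relative error $O(C^{-1/7})$ at every width. In particular, $(1/2+o(1))C^2$ pairs of width $0.293C$ suffice for almost every potential. Neither the factor $1/2$ nor the threshold $1-1/\sqrt2$ can be lowered.

(ii) For $d\le(1-\sqrt3/2)C\approx0.134C$, we show that the same budget is exact for every potential. When $d=o(C)$, the worst case therefore needs $(1+o(1))C^3/(8d)$ pairs.

(iii) We extend the tied normal form to all orders and prove the corresponding sharp count. Above quartic order, the count holds for exact representation of every potential at every width.

## 2 BACKGROUND

**Notation.** The state $X\in\mathbb C^{N\times C}$ holds $N\ge2$ tokens, and $G=X^*X$ is its Gram matrix. We write $\mathcal M=\mathbb C^{C\times C}$, with matrix units $E_{ab}$. The head width $d\in\{1,\dots,C\}$ is called $C_{\mathrm A}$ by Anonymous (2026). A matrix factors as $QK^*$ with $Q,K\in\mathbb C^{C\times d}$ exactly when its rank is at most $d$. Such matrices form a variety of dimension

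$$\delta=d(2C-d)=C^2-(C-d)^2,\qquad dC\le\delta\le2dC.$$

Dimensions are complex. A property is *generic* if it holds outside a proper algebraic subset, and hence almost everywhere.

### 2.1 Potential-Generated Fields

**Definition 1 (Generated Field).** The field of a complex-valued potential $V$ is its Wirtinger derivative $F=\partial V/\partial X^*$. Thus varying $X^*$ in the direction $Z^*$, with $X$ fixed, changes $V$ by $\operatorname{Tr}(Z^*F)$ to first order.

### 2.2 The Fourth-Order Normal Form

Under Axioms 1 and 2 below, Theorem 5 of Anonymous (2026) gives, after absorbing a scalar,

$$\frac{\partial V}{\partial X^*}=XA+\sum_{h=1}^{r}\big(XB_hX^*XB_h'+XB_h'X^*XB_h\big)+O(\|X\|_{\mathrm F}^5),\qquad r\le C^2. \tag{1}$$

Each summand is a *tied pair*: two heads that exchange their score and value–output matrices. Axiom 4 of that paper additionally postulates a decomposition with small ranks and $r\ll C^2$.

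## 3 EFFECTIVE FIELDS OF ARBITRARY ORDER

We work with the same backbone as (1), which has no softmax, masks, normalization or positional inputs.

### 3.1 Cyclically Tied Attention

**Definition 2 (Cycle).** For $p\ge2$ and $\mathbf B=(B_1,\dots,B_p)\in\mathcal M^p$, the associated *$p$-cycle* is the potential

$$\Phi(\mathbf B)=\operatorname{Tr}(GB_1GB_2\cdots GB_p).$$

It has *width $d$* if every $B_j$ has rank at most $d$.

**Lemma 1 (Field of a Cycle).** *With $S_j=XB_jX^*$ and indices modulo $p$, the field of $\Phi(\mathbf B)$ is*

$$F_{\mathbf B}(X)=\sum_{j=1}^{p}S_jS_{j+1}\cdots S_{j+p-2}\,XB_{j+p-1}. \tag{2}$$

A 2-cycle generates one tied pair of (1). A $p$-cycle generates $p$ chains with shared weights, each applying $p-1$ score matrices to a value matrix.

### 3.2 Axioms and the Full Gram Expansion

**Axiom 1 (Local Analyticity).** Near $X=0$, the potential is a convergent power series in $\operatorname{Re}X$ and $\operatorname{Im}X$.

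**Axiom 2 (Token Isometry Invariance).** $V(PX)=V(X)$ whenever $P\in U(N)$.

**Scope of the axioms.** These are the first two axioms of Anonymous (2026). The third, feature covariance, is compatible with everything below, since a unitary change of features conjugates each $B_j$ and preserves its rank. The fourth is not assumed.

Let $\mathcal P_p$ be the space of functions $X\mapsto f(X^*X)$, where $f$ is a homogeneous polynomial of degree $p$ on $\mathcal M$. Put $D_p=\dim\mathcal P_p$.

**Lemma 2 (Gram Expansion).** *Under Axioms 1 and 2,*

$$V=V(0)+\operatorname{Tr}(GA)+\sum_{p\ge2}V_{2p},\qquad V_{2p}\in\mathcal P_p,$$

*and the series can be differentiated termwise near zero. Moreover,*

$$\binom Cp^2\le D_p\le\binom{C^2+p-1}{p}, \tag{3}$$

*with equality on the right if $N\ge p$.*

*Proof sketch.* Apply classical invariant theory to each Taylor term. Appendix A gives the details. □

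### 3.3 The Head–Width Law

**Definition 3 (Head Budgets).** Let $\mathcal S_p(H)\subseteq\mathcal P_p$ be the set of sums of $H$ $p$-cycles of width $d$. The *exact budget* $H_p$ is the least $H$ with $\mathcal S_p(H)=\mathcal P_p$. The *generic budget* $\underline H_p$ is the least $H$ for which $\mathcal S_p(H)$ is dense.

By Chevalley's theorem, $\mathcal S_p(H)$ is constructible, so either it or its complement lies in a proper algebraic subset. With $\underline H_p$ cycles, a generic potential is therefore represented exactly, and every other potential is a limit of represented ones. With fewer cycles, a generic potential is not even such a limit.

**Theorem 3 (Optimal Potential-Generated Transformer Field).** *Define*

$$\Lambda_2=\max\left\{\frac{C^2}{2},\ \frac{C^2(C^2+1)}{4d(2C-d)}\right\},\qquad \Lambda_p=\frac{D_p}{p\,d(2C-d)}\quad(p\ge3).$$

*There are constants $c_p$, depending only on $p$, such that the following hold for all $N\ge2$ and $1\le d\le C$.*

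*(a) Every potential satisfying Axioms 1 and 2 has, near zero, the convergent expansion*

$$\frac{\partial V}{\partial X^*}=XA+\sum_{h=1}^{H_2}\big(XB_hX^*XB_h'+XB_h'X^*XB_h\big)+\sum_{p\ge3}\left(\sum_{h=1}^{H_p}F_{\mathbf B_{p,h}}(X)\right), \tag{4}$$

*in which all weight matrices other than $A$ have rank at most $d$.*

*(b) For every $p\ge2$,*

$$\Lambda_p\le\underline H_p\le(1+c_pC^{-1/7})\Lambda_p.$$

*(c) If $p\ge3$, or if $p=2$ and $d\le(1-\sqrt3/2)C$, then also*

$$\Lambda_p\le H_p\le(1+c_pC^{-1/7})\Lambda_p.$$

*(d) For $d>(1-\sqrt3/2)C$, we have $H_2\le(1+c_2C^{-1/7})C^2$. At $d=C$, we have $H_2=\underline H_2=\lceil C^2/2\rceil$.*

The existence of some expansion (4) follows directly from Lemma 2. The new content is the size of the budgets.

*Proof sketch.* The lower bounds come from counting parameters and from the rank of a quadratic form. For the upper bounds, we find weights at which the differential of the parameterization is onto. This gives generic representability. If those weights also represent the zero potential, rescaling gives every potential.

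For quartic potentials and wide heads, surjectivity reduces to a spanning problem for coordinate subspaces. We solve it by bounding the dimension of all possible obstructions (Appendix B). In the other cases, we construct a small family of cycles that sum to zero but have almost independent tangent spaces. Translates of this family then fill $\mathcal P_p$ (Appendix C). Appendix D combines the estimates. □

## 4 CONSEQUENCES FOR DEPTH AND WIDTH

### 4.1 Dependence on width

If $C\to\infty$ and $d/C\to\beta\in(0,1]$, Theorem 3 gives

$$\frac{\underline H_2}{C^2}\longrightarrow\max\left\{\frac12,\ \frac1{4\beta(2-\beta)}\right\}.$$

Table 1: Optimal number of tied pairs, to leading order. For comparison, (1) uses $C^2$ pairs of width $C$.

| Head width | Pairs | Represented exactly |
|---|---|---|
| $d=o(C)$ | $C^3/(8d)$ | every potential |
| $d=C/8$ | $16C^2/15$ | every potential |
| $d=\lfloor(1-\sqrt3/2)C\rfloor$ | $C^2$ | every potential |
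| $d=C/4$ | $4C^2/7$ | generic potentials |
| $d\ge(1-1/\sqrt2)C$ | $C^2/2$ | generic potentials |
| $d=C$ | $C^2/2$ | every potential |

A pair stores $4Cd$ weights. For $d=o(C)$, the optimal block thus stores $(1+o(1))C^4/2$ weights, asymptotically one for each coefficient of the potential.

The two requirements of the compressibility axiom behave differently. Small rank is always attainable, whereas a pair count $o(C^2)$ generically is not. Even $(\operatorname{Tr}G)^2$ needs at least $C^2/2$ pairs at any width (Appendix A).

### 4.2 Dependence on depth

The lower bound survives untying, depth and auxiliary features.

**Corollary 4 (Deep Untied Networks).** *Consider a network of any depth and hidden dimension, composed of token-wise linear maps and residual layers of heads $Y\mapsto YBY^*YB'$ with $\operatorname{rank}B,\operatorname{rank}B'\le d$. If its cubic Taylor term is the field of a generic $V_4\in\mathcal P_2$, it has at least $\Lambda_2$ heads in total.*

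A tied pair and an untied head each have two weight matrices. For generic quartic potentials, one tied layer therefore asymptotically matches the smallest attention weight count of any such untied network.

## 5 RELATED WORKS

The closest result is Theorem 5 of Anonymous (2026), from which we take the setting and the pairing. Gai et al. (2026) show that rank-one heads span all cubic Gram fields. They also represent Gram-polynomial maps of Gram degree $R$ exactly at the optimal depth $\lceil\log_3(2R+1)\rceil$, and state that they claim no optimality in width or head count. Henry et al. (2024) study the dimension and identifiability of unnormalized attention, and Alexandr et al. (2026) study its algebraic invariants.

Our budgets are generic and maximal ranks in the sense of secant varieties, and the tangent-space method goes back to Terracini (1911). Blomenhofer & Casarotti (2023), building on Ådlandsvik (1987) and Nenashev (2017), bound the generic rank by $D/n+n$ for an irreducible invariant cone of dimension $n$ in an irreducible module of dimension $D$. Lemma 9 adapts their stationarity argument to reducible modules. This method cannot give the quartic law when $d$ is proportional to $C$, because its error term then has the order of its main term. Lemma 6 handles that regime, using a dimension analogue of Shearer's covering inequality (Chung et al., 1986).

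In general, maximal rank is at most twice generic rank (Blekherman & Teitler, 2015). Buczyński & Michałek (2026) prove that the ratio tends to one for cubical three-way tensors. Theorem 3(c) establishes the same phenomenon for rank-constrained attention cycles. Its proof does not use their theorem.

## 6 CONCLUSION AND PERSPECTIVES

Analyticity and token isometry give a tied attention expansion at every order and every head width, and its optimal size is now known asymptotically, with one exception. For quartic potentials and $(1-\sqrt3/2)C<d<C$, we determine the generic budget, but bound the exact worst-case budget only within a factor $2+o(1)$. Our arguments use complex weights, as (1) does, and give no bound on their norms. Real weights, conditioning and trainability remain to be studied.

## AI Use Statement

This paper was written by an AI system. The proofs have not been formally verified.

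## A EXPANDED PROOFS

**Proof of Lemma 1.** The variation of $G$ is $Z^*X$. By the product rule and cyclicity, the variation of $\Phi$ is

$$\sum_j\operatorname{Tr}(Z^*XB_jGB_{j+1}\cdots GB_{j+p-1}).$$

Substituting $G=X^*X$ gives (2). □

**Proof of Lemma 2.** Expand $V$ into bihomogeneous polynomials in $(X,X^*)$. This series can be differentiated termwise near zero, and by uniqueness each term is $U(N)$-invariant.

The entries of $X$ and $X^*$ are algebraically independent, so we may replace $X^*$ by an independent matrix $Y$. Each term is invariant under $(X,Y)\mapsto(PX,YP^{-1})$ for unitary $P$, and hence for all $P\in GL_N$ by Zariski density. The first fundamental theorem for $GL_N$ states that such invariants are polynomials in the entries of $YX$ (Weyl, 1939). This proves the expansion.

The same substitution identifies $\mathcal P_p$ with the degree-$p$ forms restricted to matrices of rank at most $N$. This gives the upper bound in (3). A nonzero form of degree $p$ is nonzero on some matrix with at most $p$ nonzero entries. Restriction is therefore injective when $N\ge p$.

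The group $\Gamma=GL_C\times GL_C$ acts on $\mathcal P_p$ through $G\mapsto g^{-1}Gg'$. Define the *weight* of a monomial to be its multiset of rows together with its multiset of columns. Distinct weights correspond to distinct characters of the diagonal subgroup. No monomial vanishes at the all-ones matrix, so monomials of distinct weights are independent in $\mathcal P_p$. This gives the lower bound. □

The action of $\Gamma$ replaces $B_j$ by $g'B_jg^{-1}$, so it preserves $\mathcal S_p(H)$. Scalar multiplication preserves it too. We will also use

$$\Phi(E_{a_1b_1},\dots,E_{a_pb_p})=G_{b_1a_2}G_{b_2a_3}\cdots G_{b_pa_1}. \tag{5}$$

**Proof of Theorem 3(a).** By (5), every monomial is a cycle of width one, so $H_p\le D_p<\infty$. Decompose each $V_{2p}$ into $H_p$ cycles and apply Lemmas 1 and 2. □

**Lower bounds and full width.** We have $\dim\mathcal S_p(H)\le pH\delta$. Hence $H_p\ge\underline H_p\ge D_p/(p\delta)$.

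For $p=2$, write $B\cdot B'=\Phi(B,B')$. This product is symmetric and bilinear. By (5) and (3), it identifies $\operatorname{Sym}^2\mathcal M$ with $\mathcal P_2$. As a symmetric $C^2\times C^2$ matrix, a sum of $H$ products has rank at most $2H$. Its determinant vanishes if $2H<C^2$, so $\underline H_2\ge C^2/2$. An explicit element of full rank is $(\operatorname{Tr}G)^2=\sum_{a,b}E_{ab}\cdot E_{ba}$.

Conversely, every element of $\operatorname{Sym}^2\mathcal M$ is a sum of at most $C^2$ squares, and

$$B\cdot B+B'\cdot B'=(B+\mathrm iB')\cdot(B-\mathrm iB').$$

Thus $H_2=\underline H_2=\lceil C^2/2\rceil$ when $d=C$. □

**Proof of Corollary 4.** By induction over layers, each hidden state has the form

$$XW+\sum_hXB_hGB_h'+O(\|X\|_{\mathrm F}^5),$$

with one summand for each head already applied and with $\operatorname{rank}B_h,\operatorname{rank}B_h'\le d$. Indeed, a linear map multiplies this expression on the right, and a new head adds the cubic term $X(WBW^*)G(WB')$.

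If the output's cubic term $F$ is the field of $V_4$, Euler's identity gives $2V_4=\operatorname{Tr}(X^*F)=\sum_hB_h\cdot B_h'$. For generic $V_4$, this requires at least $\underline H_2\ge\Lambda_2$ summands. □

**Lemma 5 (Differential Criterion).** *Let $\Psi$ be a polynomial map from a complex vector space to $\mathcal P_p$, with values in $\mathcal S_p(H)$. If its differential at some point $z$ is onto, then $\underline H_p\le H$. If also $\Psi(z)=0$, then $H_p\le H$.*

*Proof.* By the implicit function theorem, $\mathcal S_p(H)$ contains a neighborhood of $\Psi(z)$. It therefore lies in no proper algebraic subset, so it is dense. If it contains a neighborhood of zero, rescaling shows that it equals $\mathcal P_p$. □

## B COMPLETE PROOF OF THE QUARTIC BOUND FOR WIDE HEADS

**Lemma 6 (Spanning from a Uniform Cover).** *Let $0<\alpha\le1$. Let $I_1,\dots,I_r\subseteq\{1,\dots,\nu\}$ each have size $\alpha\nu$, and suppose every index belongs to exactly $\alpha r$ of them. Let $L_i\subseteq\mathbb C^\nu$ be the coordinate subspace on $I_i$. If*

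$$r\ge\nu\max\{1,1/(2\alpha)\},$$

*then, for generic $(v_i,v_i')_{i\le r}\in(\mathbb C^\nu)^{2r}$,*

$$\sum_{i=1}^r\big(v_i\otimes L_i+L_i\otimes v_i'\big)=\mathbb C^\nu\otimes\mathbb C^\nu. \tag{6}$$

*Proof.* **Step 1: a scalar inequality.** For $0\le t\le\alpha\nu$ and $s\ge0$, we claim

$$\frac{t(\alpha\nu+s-t)}{\alpha}\le rt+\frac{s^2}{2}. \tag{7}$$

If $\alpha\ge1/2$, the left side equals $\nu t+t(s-t)/\alpha$, which is at most $\nu t+s^2/(4\alpha)\le rt+s^2/2$. If $\alpha\le1/2$, put $\tau=t/\alpha\le\nu$. The left side is then

$$\alpha\tau(\nu-\tau)+\tau s\le\frac{\tau\nu}{2}-\frac{\tau^2}{2}+\tau s\le\frac{\nu t}{2\alpha}+\frac{s^2}{2}.$$

This proves (7).

**Step 2: matrices with prescribed partial ranks.** For $P\in\mathbb C^{\nu\times s}$, let $P_i$ be the submatrix with rows in $I_i$. Let $\mathcal X$ be an irreducible component of the locally closed set on which $\operatorname{rank}P_i=t_i$ for all $i$.

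Choose $\dim\mathcal X$ entries of $P$ that are algebraically independent on $\mathcal X$. At most $t_i(\alpha\nu+s-t_i)$ of them lie in $P_i$, since this is the dimension of the variety of $\alpha\nu\times s$ matrices of rank at most $t_i$. Each chosen entry lies in exactly $\alpha r$ of the submatrices. Summing over $i$ and applying (7) gives

$$\dim\mathcal X\le\frac1{\alpha r}\sum_it_i(\alpha\nu+s-t_i)\le\sum_it_i+\frac{s^2}{2}. \tag{8}$$

**Step 3: counting obstructions.** If (6) fails, a nonzero bilinear form annihilates its left side. Write the matrix of this form as $PR^\top$, where $P,R\in\mathbb C^{\nu\times s}$ have rank $s\ge1$. Annihilation means

$$v_i^\top PR_i^\top=0,\qquad P_iR^\top v_i'=0\qquad(1\le i\le r). \tag{9}$$

Fix $s$ and the ranks $t_i=\operatorname{rank}P_i$ and $t_i'=\operatorname{rank}R_i$. There are finitely many choices. Since $P$ and $R$ have full column rank, (9) imposes exactly $\sum_i(t_i+t_i')$ independent linear conditions on $(v,v')$. Applying (8) to both $P$ and $R$, the set of solutions $(P,R,v,v')$ with these ranks has dimension at most $2r\nu+s^2$.

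The group $\mathbb C^\times\times GL_s$ acts freely on this set by $(P,R)\mapsto(\lambda Pg,Rg^{-\top})$ and fixes $(v,v')$. Every fiber of the projection to $(v,v')$ therefore has dimension at least $s^2+1$ at each of its points. The image has dimension at most $2r\nu-1$. A generic tuple avoids these finitely many images. □

**Proposition 7 (Wide Quartic Heads).** *Let $C=q^2$ with $q$ even. Let $b\ge1$ be an integer with $(b+1)q\le d$, and put $\alpha=1-(1-b/q)^2$. If $r$ is a multiple of $q^2$ and $r\ge q^3\max\{1,1/(2\alpha)\}$, then*

$$\underline H_2\le\frac{qr}{2}+3q^3\lceil C/d\rceil. \tag{10}$$

*If also $r\ge2q^3$, the same bound holds for $H_2$.*

*Proof.* **Step 1: a uniform cover.** Label the features by $(x,j)\in\mathbb Z_q\times\{1,\dots,q\}$. Let $\mathcal M_j$ consist of the matrices supported on the $q$ rows $(x,j)$, $x\in\mathbb Z_q$. Then $\mathcal M=\bigoplus_j\mathcal M_j$. Each summand has dimension $\nu=q^3$ and contains only matrices of rank at most $q$.

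List pairs $(x_i,y_i)\in\mathbb Z_q^2$, $1\le i\le r$, using every value equally often. Define

$$J_i=\sum_{t=1}^b\sum_{l=1}^qE_{(x_i+t,l),(y_i+t,l)},\qquad \mathcal L_i=J_i\mathcal M+\mathcal MJ_i.$$

The matrix $J_i$ has rank $bq$. The space $\mathcal L_i$ is spanned by the units $E_{(x,j),(y,l)}$ for which $x-x_i$ or $y-y_i$ lies in $\{1,\dots,b\}$ modulo $q$. Hence $\mathcal L_i\cap\mathcal M_j$ is a coordinate subspace of dimension $\alpha\nu$, with the same pattern for every $j$. Each matrix unit belongs to exactly $\alpha r$ of the $\mathcal L_i$.

**Step 2: products between different couples.** Group the indices $j$ into couples $\{2k-1,2k\}$, $1\le k\le q/2$. Choose $v_{ji}\in\mathcal M_j$ and set

$$\Sigma=\sum_{j,i}v_{ji}\cdot\mathcal L_i\subseteq\operatorname{Sym}^2\mathcal M.$$

Call the choice *good* if $(v_{ji},v_{li})_{i\le r}$ satisfies (6) whenever $j$ and $l$ lie in different couples. By Lemma 6, a generic choice is good. For a good choice, $\Sigma$ contains $\mathcal M_j\cdot\mathcal M_l$ for all such $j,l$.

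**Step 3: products within a couple.** For $\epsilon\in\{0,1\}$, $x\in\mathbb Z_q$ and a column label $\ell$, define the rank-one matrix

$$W_{\epsilon,x,\ell}=\sum_{k=1}^{q/2}E_{(x,2k-\epsilon),\ell}.$$

Let $\mathcal I$ be the sum of the spaces $W\cdot\mathcal M$, where $W$ runs over these $2q^3$ matrices and the at most $q^2$ distinct $J_i$. Each $W$ has rank at most $d$, and any matrix is a sum of $\lceil C/d\rceil$ matrices of rank at most $d$. Therefore

$$\mathcal I\subseteq\mathcal S_2\big(3q^3\lceil C/d\rceil\big).$$

For a good choice and $Z\in\mathcal M_{2k-1}\oplus\mathcal M_{2k}$, Step 2 gives

$$W_{\epsilon,x,\ell}\cdot Z\equiv E_{(x,2k-\epsilon),\ell}\cdot Z\pmod\Sigma.$$

The right sides span all products within the $k$-th couple. Thus $\Sigma+\mathcal I=\mathcal P_2$.

**Step 4: the parameterization.** Fix a good choice. For variable matrices $A_{ji},A_{ji}'\in\mathcal M$ and a variable $z\in\mathcal I$, put

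$$B_{ji}=v_{ji}+(I+A_{ji})J_i(I+A_{ji}'),\qquad \Psi=z+\sum_{k=1}^{q/2}\sum_{i=1}^rB_{2k-1,i}\cdot B_{2k,i}.$$

Every $B_{ji}$ has rank at most $q+bq\le d$, so $\Psi$ uses at most the number of pairs in (10). At $A=A'=0$ and any $z$, the image of its differential is

$$\mathcal I+\sum_{j,i}(v_{ji}+J_i)\cdot\mathcal L_i=\mathcal I+\Sigma=\mathcal P_2.$$

Lemma 5 proves (10).

**Step 5: a good choice with zero sum.** Assume $r\ge2\nu$. Let $Y_j\in\mathbb C^{\nu\times r}$ have the coordinate vectors of the $v_{ji}$ as its columns. We choose the two configurations in each couple to be orthogonal, as in Gale duality. Consider

$$\mathcal Z=\{(Y,Y'):\operatorname{rank}Y=\nu,\ YY'^\top=0\}.$$

This is a vector bundle over the full-rank matrices, so it is irreducible and its first projection is dominant. Its second projection is onto, because $\dim\ker Y'\ge r-\nu\ge\nu$.

Take $(Y_{2k-1},Y_{2k})_k$ generic in $\mathcal Z^{q/2}$. For $j,l$ in different couples, the projection to $(Y_j,Y_l)$ is dominant. Each condition of goodness therefore holds on a dense open subset of $\mathcal Z^{q/2}$, and this choice is good.

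It also satisfies $\sum_iv_{2k-1,i}\cdot v_{2k,i}=0$ for every $k$. At $A=A'=0$, all remaining terms of $\Psi$ lie in $\mathcal I$, so a suitable $z$ makes $\Psi=0$. Lemma 5 now gives the bound for $H_2$. □

## C COMPLETE PROOF FOR NARROW HEADS AND HIGHER ORDERS

A *rook monomial* is a product of $p$ entries of $G$ in distinct rows and distinct columns. In this appendix, invariance refers to the action of $\Gamma$.

**Lemma 8 (Independence in Every Quotient).** *Let $f_1,\dots,f_s\in\mathcal P_p$. Suppose that for each $i$ there is a weight in which the component of $f_i$ is a rook monomial and the component of every other $f_k$ is zero. Then the $f_i$ are independent modulo every proper invariant subspace $U$.*

*Proof.* By continuity, $U$ is stable under all substitutions $G\mapsto AGA'$, including singular ones. Matrices that select rows and columns turn a rook monomial into any prescribed monomial. Thus $U$ contains no rook monomial.

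Invariance under the diagonal subgroup implies that $U$ contains the weight components of its elements. Taking the specified components of a relation $\sum_i\lambda_if_i\in U$ forces every $\lambda_i$ to vanish. □

The next proof follows the stationarity argument of Blomenhofer & Casarotti (2023, Lemma 3.2).

**Lemma 9 (Filling by Translates).** *Let $s\ge1$ be an integer. Suppose that a subspace $T\subseteq\mathcal P_p$ satisfies $\dim T/(T\cap U)\ge s$ for every proper invariant subspace $U$. Then at most $D_p/s+s$ translates of $T$ span $\mathcal P_p$.*

*Proof.* For $g\in\Gamma^k$, set $\Sigma(g)=\sum_ig_iT$ and $K(g)=T\cap\Sigma(g)$. Let $\sigma_k$ be the generic dimension of $\Sigma(g)$, and put $\Delta_k=\sigma_{k+1}-\sigma_k$. Translating one member of a generic $(k+1)$-tuple to the identity shows that $\Delta_k=\dim T/K(g)$ for generic $g$. In particular, $\Delta_k$ is nonincreasing and $\Delta_0=\dim T\ge s$.

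We claim that, for $k\ge1$,

$$\Delta_k=\Delta_{k-1}\quad\Longrightarrow\quad\Delta_k\ge s\ \text{ or }\ \sigma_k=D_p. \tag{11}$$

Assume the equality. On a dense open set $\Omega\subseteq\Gamma^k$, deleting any one coordinate leaves $K(g)$ unchanged, because the two spaces are nested and have equal dimension. So two points of $\Omega$ that differ in one coordinate have the same $K$. For generic $(g,g')$, replacing the coordinates of $g$ successively by those of $g'$ stays within $\Omega$. Hence $K$ takes a constant value $K_0$ on a dense open set $\Omega'\subseteq\Omega$.

Fix $g\in\Omega'$. Whenever $\gamma^{-1}g\in\Omega'$, we have $\gamma K_0\subseteq\Sigma(g)$. Such $\gamma$ form a dense open subset of $\Gamma$, and the inclusion is a closed condition, so it holds for all $\gamma$. The invariant space $U=\sum_\gamma\gamma K_0$ thus lies in $\Sigma(g)$ and satisfies $T\cap U=K_0$. If $U$ is proper, then $\Delta_k\ge s$. Otherwise $\sigma_k=D_p$. This proves (11).

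If $\Delta_k=0$, then $\Delta_{k+1}=0$, and (11) gives $\sigma_k=\sigma_{k+1}=D_p$. So the increments are positive until the space is filled. At most $D_p/s$ of them are at least $s$. By (11), the others are distinct members of $\{1,\dots,s-1\}$. □

**Proposition 10 (Cancelling Families).** *For an integer $m\ge2$,*

$$H_p\le(m^2+m)\left(\frac{D_p}{s}+s\right) \tag{12}$$

*in each of the following cases:*

*(i) $p\ge2$, $pmd<C$ and $s=2pm^2d(C-pmd)$;*

*(ii) $p\ge3$, $pm<d$ and $s=pm^2\big[(C-pm)^2-(C-d)^2\big]$.*

*Proof.* **The common construction.** Let $(e_i)_{i\in\mathbb Z_m}$ be the standard basis of $\mathbb C^m$, and put $u_\omega=\sum_i\omega^ie_i$. The classical Fourier diagonalization of cyclic convolution reads

$$\sum_{x,y\in\mathbb Z_m}e_x\otimes e_y\otimes e_{-x-y}-\frac1m\sum_{\omega^m=1}u_\omega\otimes u_\omega\otimes u_\omega=0. \tag{13}$$

In each case we define below a width-$d$ cycle that depends multilinearly on at least three vectors in $\mathbb C^m$. Apply (13) in the first three arguments and put $e_0$ in the others. This gives $m^2+m$ cycles with sum zero. The first $m^2$ are indexed by the *words* $(x,y,-x-y,0,\dots,0)$. If the letter in any one known position is erased, the word can still be recovered.

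Replace each matrix $B$ in each cycle by $(I+A)B(I+A')$, with independent variables $A,A'$ for every occurrence. The sum is a polynomial map $\Psi_0$ into $\mathcal S_p(m^2+m)$ with $\Psi_0(0)=0$. Let $T$ be the image of its differential at zero. It contains every potential obtained from one of the cycles by replacing one matrix $B$ with an element of $B\mathcal M+\mathcal MB$.

Suppose $T$ contains $s$ elements satisfying the hypothesis of Lemma 8. Lemma 9 then supplies $k\le D_p/s+s$ translates $g_lT$ that span $\mathcal P_p$. The map $(z_l)_l\mapsto\sum_lg_l\Psi_0(z_l)$ vanishes at zero and has surjective differential there. Lemma 5 gives (12). It remains to define the cycles and find these $s$ elements.

**Case (i).** Reserve $pmd$ feature labels $(j,i,t)$, where $1\le j\le p$, $i\in\mathbb Z_m$ and $1\le t\le d$. Call the other labels *free*. Define

$$B_j(u,u')=\sum_{t=1}^d\sum_{i,i'}u_iu'_{i'}E_{(j,i,t),(j,i',t)}.$$

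This matrix has rank at most $d$, and $\Phi(B_1(u_1,u_1'),\dots,B_p(u_p,u_p'))$ is multilinear in $2p$ vectors.

For a word $(i_1,i_1',\dots,i_p,i_p')$, the $j$-th matrix is $\sum_tE_{(j,i_j,t),(j,i_j',t)}$. Replace it with

$$E_{a,(j,i_j',t)}\quad\text{or}\quad E_{(j,i_j,t),a},\qquad a\text{ free}.$$

Both lie in $B_j\mathcal M+\mathcal MB_j$. Varying the word, $j$, $t$, $a$ and the side gives $s$ elements of $T$.

By (5), each element is a sum of rook monomials of distinct weights. The weight of any one of them reveals $a$ and its side. It reveals $j$ as the group of reserved labels missing on that side, and $t$ from group $j$ on the other side. It also reveals every letter of the word but one, and therefore the word. No weight is shared by two of the $s$ elements, so Lemma 8 applies.

**Case (ii).** Reserve $pm$ labels $(j,i)$, and let $J$ be the coordinate projection onto $d-pm$ of the free labels. Define

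$$B_j(u)=\sum_iu_i\big(E_{(j,i),(j,i)}+J\big).$$

Its rank is at most $m+d-pm\le d$, and $\Phi(B_1(u_1),\dots,B_p(u_p))$ is multilinear in $p\ge3$ vectors.

In the cycle of a word $(i_1,\dots,i_p)$, replace the $j$-th matrix by $E_{ab}$, where $a,b$ are free and at least one lies in the support of $J$. This unit lies in $B_j\mathcal M+\mathcal MB_j$. There are $(C-pm)^2-(C-d)^2$ choices of $(a,b)$, so we obtain $s$ elements of $T$.

Expand such an element in matrix units. Exactly one term has just one free row label, namely the term using $E_{(l,i_l),(l,i_l)}$ for all $l\ne j$. All other terms have at least two, counted with multiplicity. The distinguished term is a rook monomial. Its weight reveals $a$, $b$, $j$ and all letters except $i_j$, so it identifies the element. Lemma 8 applies again. □

## D COMPLETION OF THE PROOF OF THEOREM 3

Appendix A proves part (a), the lower bounds and the full-width value. For the remaining upper bounds, we may assume that $C$ is large in terms of $p$. Indeed, $H_p\le D_p\le pC^2\Lambda_p$, so bounded $C$ is covered by enlarging $c_p$. Implicit constants below depend only on $p$. By (3), $D_p$ has order $C^{2p}$, uniformly in $N$.

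**Narrow heads, or order at least three.** Take $m=\lfloor C^{1/7}\rfloor$ in Proposition 10, and write $s=pm^2\delta(1-\eta)$. In case (i), $2d(C-pmd)=\delta-(2pm-1)d^2$, so $0\le\eta\le2pmd/C$. In case (ii), $0\le\eta\le2pm/d$. Inequality (12) gives

$$H_p\le\frac{D_p}{p\delta}\left(1+\frac1m\right)\left(\frac1{1-\eta}+\frac{p^2m^4\delta^2}{D_p}\right).$$

If $d\le C^{9/14}$, use case (i). Then $\eta=O(C^{-3/14})$ and, for every $p\ge2$,

$$m^4\delta^2/D_p=O(m^4d^2/C^2)=O(C^{-1/7}).$$

If $d>C^{9/14}$ and $p\ge3$, use case (ii). Then $\eta=O(C^{-1/2})$ and $m^4\delta^2/D_p=O(C^{4/7-2})$.

In both situations, $\underline H_p\le H_p\le(1+O(C^{-1/7}))\Lambda_p$.

**Quartic potentials with $d>C^{9/14}$.** Let $q$ be the least even integer with $q^2\ge C$, and put $\widetilde C=q^2=C(1+O(C^{-1/2}))$. Restricting $G$ to a $C\times C$ corner maps quadratic forms in dimension $\widetilde C$ onto those in dimension $C$. It replaces each weight matrix by its corner, which cannot increase its rank. Both budgets in dimension $C$ are therefore at most the corresponding budgets in dimension $\widetilde C$.

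Apply Proposition 7 in dimension $\widetilde C$ with $b=\lfloor d/q\rfloor-1\ge1$. Since $d-2q\le bq\le d$,

$$\alpha\widetilde C^2=bq(2\widetilde C-bq)\ge(1-2q/d)\,\delta.$$

For $\theta\in\{1,2\}$, let $r$ be the least multiple of $q^2$ that is at least $q^3\max\{\theta,1/(2\alpha)\}$. The right side of (10) is at most

$$\max\left\{\frac{\theta\widetilde C^2}{2},\ \frac{\widetilde C^4}{4(1-2q/d)\delta}\right\}+O\left(\frac{C^{5/2}}{d}\right).$$

We have $q/d=O(C^{-1/7})$ and $C^4/(4\delta)\ge C^3/(8d)$, so this is at most

$$(1+O(C^{-1/7}))\max\left\{\frac{\theta C^2}{2},\ \frac{C^4}{4\delta}\right\}. \tag{14}$$

With $\theta=1$, (14) bounds $\underline H_2$ and completes part (b). With $\theta=2$, it bounds $H_2$. In that case the second entry of the maximum dominates exactly when $\delta\le C^2/4$, that is, when $d\le(1-\sqrt3/2)C$. This completes part (c). For larger $d$ the maximum equals $C^2$, which completes part (d). □
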